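\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^{\star}}
\newcommand{\fs}{f^{\star}}
\title{The Price of Unknown Growth in Stochastic Convex\\ Optimization Beyond Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence bounds for non-Lipschitz stochastic optimization involve a growth function $\G$, which bounds the stochastic subgradients in mean square, evaluated at some radius. We ask how small this radius can be when $\G$ is unknown. Let the objective be convex with a minimizer satisfying $\|\xs\|\le D$, and let the first-order oracle be unbiased. The algorithm is given $D$, a slack $\theta\in[0,1]$, and a bound $G\ge\G(\|\xs\|+\theta D)$. We prove that the dimension-free complexity of reaching a small error $\eps$ is of order $\theta^{-3/2}G^2D^2/\eps^2$, up to a factor $\log(2/\theta)$, and is infinite at $\theta=0$. Under the reference Lipschitz continuity of Gao and Deng with known parameter $\sigma$, the complexity at $\theta=0$ becomes $\Theta((G^2+\sigma^2)D^2/\eps^2)$. The same analysis gives the cost of stability. For $G$-Lipschitz convex functions and an exact oracle, methods that never query beyond radius $\|\xs\|+\theta D$ have complexity $\Theta(\theta^{-3/2}G^2D^2/\eps^2)$.
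\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the minimization of an expectation,
\begin{equation}
\min_{x\in\R^n}\ f(x):=\E_{\xi\sim\Xi}[f(x,\xi)],
\end{equation}
by algorithms that start at the origin and observe stochastic values $f(x,\xi)$ and subgradients $f'(x,\xi)$. No global Lipschitz constant is assumed. In its place, a nondecreasing growth function $\G$ satisfies $\E\|f'(x,\xi)\|^2\le\G(\|x\|)^2$.

Gao and Deng \cite{gao} showed that adaptive stepsizes retain the $\Ocal(1/\sqrt K)$ rate, with constant probability, however fast $\G$ grows. They treat convex objectives, and weakly convex objectives with bounded level sets, in two settings. In the first, the algorithm knows $\G$. In the second, $\G$ is unknown and the oracle is \emph{reference Lipschitz continuous}: two independent samples report nearly the same Lipschitz constant. In both settings the analysis confines most iterates to a ball, and the rate is proportional to the Lipschitz constant on that ball. For convex problems, the ball is centered at a minimizer $\xs$ and has radius greater than $4\|\xs\|$ \cite[Appendix D]{gao}. It therefore reaches beyond $5\|\xs\|$. The method of Ivgi, Hinder and Carmon \cite{dog}, which evaluates a pointwise almost sure bound on the subgradients, uses the radius $3\|\xs\|$.

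Under fast growth, this radius matters more than any other constant in the bound. For $\G(r)=e^r$, passing from $\|\xs\|$ to $5\|\xs\|$ raises the Lipschitz constant to the fifth power. For general $\G$ the loss is unbounded. This leads to two questions. Can the radius be brought down to $\|\xs\|$? And do known growth and reference Lipschitz continuity make the problem easier for the best possible algorithm, or only for a particular stepsize rule?

We answer both questions for convex objectives. Either assumption permits the radius $\|\xs\|$. Without them that radius is unattainable, and approaching it has a polynomial cost whose exponent we determine.

\subsection{Contributions}
Let $f$ be convex and the oracle unbiased. Algorithms are given numbers $D$, $G$ and $\theta\in[0,1]$ such that
\[
\|\xs\|\le D\qquad\text{and}\qquad \G(\|\xs\|+\theta D)\le G.
\]
The target error $\eps$ is at most a small constant times $GD$, and the dimension is unrestricted.
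\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item If $\G$ is unknown, every randomized algorithm needs $\Omega(\theta^{-3/2}G^2D^2/\eps^2)$ queries (\textbf{Theorems \ref{thm:lower}} and \textbf{\ref{thm:minimax}}). Hence no finite budget suffices at $\theta=0$. A method that follows a regularization path attains the bound up to a factor $\log(2/\theta)$ (\textbf{Theorem \ref{thm:path}}).

\item Under reference Lipschitz continuity with known parameter $\sigma$, the stepsize of \cite{gao} combined with a shrinking ball has expected error $\Ocal((G+\sigma)D/\sqrt K)$ even at $\theta=0$ (\textbf{Theorem \ref{thm:ref}}). For all $\theta$ and $\sigma$, the minimax number of queries is of order
\[
\frac{D^2}{\eps^2}\,\min\big\{G^2+\sigma^2,\ G^2\theta^{-3/2}\big\},
\]
up to the same logarithm in the second term (\textbf{Theorem \ref{thm:minimax}}).

\item The exponent $3/2$ is also the cost of stability in the absence of noise. For globally $G$-Lipschitz convex functions and an exact oracle, the complexity of methods that keep all queries within radius $\|\xs\|+\theta D$ is $\Theta(\theta^{-3/2}G^2D^2/\eps^2)$, with no logarithmic gap (\textbf{Theorem \ref{thm:stable}}).
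\end{enumerate}
The hard sample losses are weakly convex with a convex mean. We do not prove the stochastic lower bound for subgradients of individually convex losses. Our algorithms take $G$ and $D$ as inputs, which those of \cite{gao,dog} do not require. The lower bounds hold even with this information.

\paragraph{Other related works}
Rates without global Lipschitz continuity are known for normalized subgradient methods \cite{grimmer,li}, stochastic proximal point methods \cite{asi}, and clipped methods under quadratic growth \cite{mai}. Kovalev \cite{kovalev} treats subgradients bounded by an affine function of the optimality gap. For smooth problems, clipping allows the noise assumption to be restricted to a ball whose radius is a constant multiple of a bound on the initial distance \cite{sadiev}. Among lower bounds, Li and Pan \cite{lipan} study Lipschitz weakly convex problems, and Fazla et al.\ \cite{fazla} study nonconvex problems with quadratically growing variance. Closest to our question is the price of adaptivity of Carmon and Hinder \cite{poa}; see also \cite{attia,khaled}. Their polynomial price arises when both the distance and the global Lipschitz constant are highly uncertain. In our hard family both $G$ and the scale of the distance are known, and the uncertainty concerns where the noise begins to grow. To our knowledge, the dependence on $\theta$ has not been determined before.

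Several of our tools are borrowed. Hiding information in a rare sample is used in \cite{poa}. The maximum of randomly signed coordinates and its analysis come from \cite{ny,bgp}. Scaling a step by an independent sample appears in \cite{andradottir,gao}. Vanishing regularization goes back at least to \cite{bakushinskii}. Querying at averaged points is due to \cite{quasimonotone,cutkosky}, and its stability is exploited in \cite{kovalev}. Clipping as a way to confine the iterates is developed in \cite{gorbunov,sadiev}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
The norm is Euclidean, $\B(r)=\{x:\|x\|\le r\}$, and $\Pi_r$ is the projection onto $\B(r)$. We write $t_+=\max\{t,0\}$ and use $\mathbb I\{\cdot\}$ for indicators. As in \cite{gao}, growth functions are continuous nondecreasing maps $\R_+\to\R_+$. A point $x$ is \emph{$\eps$-optimal} if $f(x)-\fs\le\eps$, where $\fs=\min f$.

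\paragraph{Envelope smoothing}
For convex $f$ and $\rho>0$, let $f_{1/\rho}(x)=\min_y\{f(y)+\frac\rho2\|y-x\|^2\}$, with minimizer $\hat x$. Then $\nabla f_{1/\rho}(x)=\rho(x-\hat x)\in\partial f(\hat x)$. The norm of this gradient is the stationarity measure of \cite{davis,gao}. We call $x$ \emph{$\eps$-stationary} if $\|\nabla f_{1/\rho}(x)\|\le\eps/D$ for some $\rho\ge100\eps/D^2$.

\paragraph{Assumptions.}
Fix $G,D>0$, $\theta\in[0,1]$ and $\sigma\in[0,\infty]$. Write $\Lip(x,\xi):=\|f'(x,\xi)\|$.
\begin{enumerate}[leftmargin=35pt,itemsep=2pt,label=\textbf{A\arabic*:},ref=\textbf{A\arabic*}]
\item\label{A1} A query at $x$ draws a fresh $\xi\sim\Xi$ and returns $f(x,\xi)$ and $f'(x,\xi)$, where $\E f(x,\xi)=f(x)$ and $f'(x):=\E f'(x,\xi)\in\partial f(x)$.
\item\label{A2} $f:\R^n\to\R$ is convex and attains its minimum. Its least-norm minimizer satisfies $\|\xs\|\le D$.
\item\label{A3} Some growth function satisfies $\E[\Lip(x,\xi)^2]\le\G(\|x\|)^2$ for all $x$, and $\G(\|\xs\|+\theta D)\le G$.
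\item\label{A4} For independent $\xi,\xi'$ and all $x$, we have $\E|\Lip(x,\xi)-\Lip(x,\xi')|^2\le\sigma^2$.
\end{enumerate}

\begin{rem}
\ref{A4} is reference Lipschitz continuity for the subgradient model, and $\sigma=\infty$ removes the assumption. Under \ref{A1} and \ref{A2}, the model $f_x(y,\xi)=f(x,\xi)+\langle f'(x,\xi),y-x\rangle$ is convex in $y$, unbiased at $y=x$, and below $f(y)$ in expectation. It is thus a stochastic model in the sense of \cite{gao}, with accuracy parameter $\tau=0$.
\end{rem}

\paragraph{Complexity}
An algorithm may be randomized and may query any point. It knows $\eps,G,D,\theta,\sigma$. It does not know $\G$ or $\|\xs\|$. Let $K^\star(\theta,\sigma)$ be the least $K$ such that, in every dimension, some algorithm with at most $K$ queries returns an $\eps$-optimal point with probability at least $1/2$ on every instance of \ref{A1} to \ref{A4}.

Replacing $f(x,\xi)$ by $f(Dx,\xi)/(GD)$ and $f'(x,\xi)$ by $f'(Dx,\xi)/G$ gives an instance with $G=D=1$. Its other parameters are $\eps/(GD)$, $\sigma/G$ and the same $\theta$. We state theorems for general $G$ and $D$. \emph{All algorithms, constructions, lemmas and proofs use $G=D=1$.}

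\paragraph{Structure of the paper}
\textbf{Section \ref{sec:ref}} gives the benchmark rates under the two assumptions of \cite{gao}. \textbf{Section \ref{sec:lower}} presents the lower bound, and \textbf{Section \ref{sec:path}} the matching algorithm. \textbf{Section \ref{sec:minimax}} combines them. Proofs are in the appendix.

\section{Convex optimization under known growth or reference Lipschitzness}\label{sec:ref}

If $\G$ is known, no slack is needed. The radius $R=\max\{r\le D:\G(r)\le G\}$ is at least $\|\xs\|$, and the second moment is at most $G^2$ on $\B(R)$. The projected stochastic subgradient method on $\B(R)$, with stepsize $D/(G\sqrt K)$ and averaging, then has expected error at most $GD/\sqrt K$ \cite{njls}.

Under \ref{A4} we can search for this radius during the run. If the reference samples are large on average, the current ball very likely extends beyond $\|\xs\|$, and we may shrink it. If they are small on average, the adaptive stepsizes make enough progress. \textbf{Algorithm \ref{alg:ref}} applies this test once per epoch of $m$ steps.

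\begin{algorithm}[ht]
\caption{Reference stepsize on a shrinking ball}\label{alg:ref}
\textbf{Input} integer $m\ge1$. Set $\alpha=1+\sigma$, $R=1$, $x^1=0$\;
\For{$k=1,\dots,2m^2$}{
Query $x^k$ twice to obtain $L_k=\Lip(x^k,\tilde\xi^k)$ and $g^k=f'(x^k,\xi^k)$\;
\lIf{$m$ divides $k$ and $\frac1m\sum_{i=k-m+1}^kL_i>2\alpha$}{$R\leftarrow R-1/m$}
\lIf{$R=0$}{\Return $\bar x=0$}
Set $\gamma_k=m\max\{L_k,\alpha\}$ and $x^{k+1}=\Pi_R(x^k-g^k/\gamma_k)$\;
}
\Return $\bar x=\sum_k\gamma_k^{-1}x^k\big/\sum_k\gamma_k^{-1}$\;
\end{algorithm}

A mistaken reduction of the radius costs little, and few occur.

\begin{lem}\label{lem:radius}
Suppose \ref{A1} to \ref{A4} hold with $\theta=0$ and $\sigma<\infty$. Let $Z$ count the reductions made from a radius $R\le\|\xs\|$. Then $\E Z\le1$, and every radius $R$ reached by the algorithm satisfies $f(\Pi_R(\xs))-\fs\le(1+Z)/m$.
\end{lem}

\begin{thm}\label{thm:ref}
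Suppose \ref{A1} to \ref{A4} hold with $\theta=0$ and $\sigma<\infty$. Then \textbf{Algorithm \ref{alg:ref}} makes at most $K=4m^2$ queries and
\[
\E[f(\bar x)]-\fs\le\frac{56\,(G+\sigma)D}{\sqrt K}.
\]
\end{thm}

This bound involves $\G$ only through $G\ge\G(\|\xs\|)$, and it holds in expectation with no failure event. We next show that the term $\sigma$ is necessary, even when the oracle has no noise on $\B(\|\xs\|)$.

\section{A lower bound under unknown growth}\label{sec:lower}

Throughout this section, $0<\theta\le10^{-7}$ and, after normalization, $0<\eps\le1/1200$.

\subsection{The hard instance}

We start from a convex function $F$ that decreases along one axis. We stop its decrease at one of many candidate radii by adding a floor and a wall. The wall starts outside $\B(\|\xs\|+\theta)$, where the oracle can conceal it in a rare sample. An algorithm must then locate the floor in order to learn the radius.

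Two observations explain the exponent. First, a sideways move of length $\sqrt\theta$ increases the norm by only $\Ocal(\theta)$. We can therefore require the algorithm to gain $\eps\theta$ in value through such a move before it sees the floor. That is a nonsmooth problem of complexity $(\sqrt\theta/(\eps\theta))^2=\eps^{-2}\theta^{-1}$. Second, a parabola of curvature $\eps$ lies about $\eps\theta$ above its tangent at distance $\sqrt\theta$. Hence $\theta^{-1/2}$ independent problems of this kind fit into one convex function.

Formally, let
\[
a=100\eps,\qquad J=\Big\lfloor\frac1{12\sqrt\theta}\Big\rfloor+1,\qquad N=\Big\lfloor\frac1{1296\,a^2\theta}\Big\rfloor,\qquad R_j=\frac14+6(j-1)\sqrt\theta\quad(1\le j\le J).
\]
Then $a\le1/12$ and $R_j\in[\frac14,\frac34]$. Let $\ell_j$ be the tangent at $R_j$ to the parabola $q(u)=\frac a2(2-u)^2$. Its slope lies in $[-2a,-a]$. For signs $s\in\{\pm1\}^{J\times N}$ and $x=(u,y)\in\R\times\R^{J\times N}$, define
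\begin{equation}\label{eq:F}
F(x)=\max_{1\le l\le J,\ 1\le i\le N}\big\{\ell_l(u)+b\,s_{l,i}\,y_{l,i}\big\},\qquad b=\tfrac12 .
\end{equation}
To fix a subgradient, order the pairs $(l,i)$ by decreasing \emph{key} $\ell_l(u)+b|y_{l,i}|$, with ties broken lexicographically. Let $F'(x)$ be the gradient of the first term in this order that attains the maximum.

Let $h(0)=0$ and $h'(t)=4a\min\{1,t_+/\theta\}$. The wall, the floor and the objective with index $j$ are
\[
w_j(x)=h(\|x\|-R_j-3\theta),\qquad \mu_j=q(R_j)-18a\theta,\qquad f_j(x)=\max\{F(x)+w_j(x),\ \mu_j\}.
\]
Set $f_j'(x)=F'(x)+\nabla w_j(x)$ if $F(x)+w_j(x)>\mu_j$, and $f_j'(x)=0$ otherwise. For a budget $K$, let $\xi$ be Bernoulli with mean $p=1/(10K)$. The oracle returns
\begin{equation}\label{eq:oracle}
f(x,\xi)=f_j(x)+\Big(\frac\xi p-1\Big)w_j(x),\qquad f'(x,\xi)=f_j'(x)+\Big(\frac\xi p-1\Big)\nabla w_j(x).
\end{equation}

\begin{lem}\label{lem:geometry}
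For every $s$ and $j$, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $f_j$ is convex and $1$-Lipschitz, $\min f_j=\mu_j$, and $\|\xs\|\le R_j+2\theta\le1$. In particular, $w_j$ and $\nabla w_j$ vanish on $\B(\|\xs\|+\theta)$.
\item $\ell_j(u)+w_j(x)>\mu_j+a\,\big|\|x\|-R_j\big|$ for all $x=(u,y)$.
\item If $x$ is $\eps$-optimal or $\eps$-stationary for $f_j$, then $\big|\|x\|-R_j\big|\le1/20$.
\end{enumerate}
\end{lem}

\subsection{Hardness of the instance}

By part (b), a query with $F(x)\ge\ell_j(u)$ and $\xi=0$ receives the answer $(F(x),F'(x))$, which does not depend on $j$. Call $j$ \emph{exposed} if some query satisfies $F(x)<\ell_j(u)$. Exposing an index is expensive.

\begin{lem}\label{lem:signs}
Let $F$ have the form \eqref{eq:F} for any $J,N$, any affine functions $\ell_l$, and any $b>0$. Let $s$ be uniform. If an algorithm makes at most $K$ queries to the oracle $x\mapsto(F(x),F'(x))$, then the expected number of exposed indices is at most $2K/N$.
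\end{lem}

By part (c), one output cannot serve most values of $j$. The algorithm must therefore expose a constant fraction of the indices, which takes $\Omega(JN)$ queries.

\begin{thm}\label{thm:lower}
Let $0<\theta\le10^{-7}$, $\sigma\in(0,\infty]$ and $0<\eps\le GD/1200$. Let $K$ be an integer with
\[
1\le K\le10^{-10}\,\frac{D^2}{\eps^2}\min\big\{\sigma^2,\ G^2\theta^{-3/2}\big\}.
\]
For every randomized algorithm with at most $K$ queries, there is an instance of \ref{A1} to \ref{A4} on which, with probability greater than $1/2$, the output is neither $\eps$-optimal nor $\eps$-stationary. The dimension is $\Ocal(\theta^{-3/2}G^2D^2/\eps^2)$. Moreover, $f$ is globally $G$-Lipschitz, $f'(x,\xi)$ is a subgradient of the weakly convex loss $f(\cdot,\xi)$, the oracle is exact on $\B(\|\xs\|+\theta D)$, and $\sup_r\G(r)\le G\theta^{-3/4}$.
\end{thm}

In terms of rates, a guarantee of the form $C\,D\,\G(\|\xs\|+\theta D)/\sqrt K$ that holds with probability $1/2$ for all growth functions requires $C=\Omega(\theta^{-3/4})$.

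\section{Convex optimization under unknown growth}\label{sec:path}

Without \ref{A4}, answers from outside $\B(\|\xs\|+\theta)$ can be misleading while looking harmless. We therefore design a method that stays in this ball without knowing its radius. In this section $\theta\in(0,1]$.

\subsection{The regularization path}

Let $\phi(x)=\|x\|+\frac12\|x\|^2$, with subgradient $\phi'(x)=x+x/\|x\|$ and $\phi'(0)=0$. For $\lambda>0$, let $v_\lambda$ minimize $H_\lambda=f/\lambda+\phi$. Our potential function is
\[
V_\lambda(x,z)=H_\lambda(x)-H_\lambda(v_\lambda)+\tfrac12\|z-v_\lambda\|^2 .
\]

\begin{lem}\label{lem:path}
Suppose \ref{A1} to \ref{A3} hold. For $x,z\in\B(1)$ and $\lambda,\nu>0$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\|v_\lambda\|\le\|\xs\|$ and $v_1=0$.
\item $\|x\|\le\|\xs\|+V_\lambda(x,z)$ and $f(x)-\fs\le\lambda\,(V_\lambda(x,z)+\frac32)$.
\item $V_{\lambda/(1+\nu)}(x,z)\le(1+\nu)V_\lambda(x,z)+4\nu\sqrt{V_\lambda(x,z)}+6\nu^2$.
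\end{enumerate}
\end{lem}

By (b), it suffices to keep the potential below $\theta/2$ while $\lambda$ decreases from $1$ to about $\eps$. By (c), a relative change of $\sqrt\theta$ in $\lambda$ raises the potential by only $\Ocal(\theta)$. Removing this increase takes about $\lambda^{-2}\theta^{-1}$ subgradient steps. Halving $\lambda$ thus costs about $\lambda^{-2}\theta^{-3/2}$ steps. These are the two factors that appeared in the lower bound.

\subsection{Algorithm design and stability of the iterations}

\textbf{Algorithm \ref{alg:path}} carries out this plan in a single loop. Given a budget $K$ and a parameter $\Lambda\ge1$, set
\begin{equation}\label{eq:params}
A=\frac{20}{\sqrt\theta},\quad k_0=\bigg\lceil\sqrt{\frac{4352\,A\Lambda(K+1)}{\theta}}\bigg\rceil,\quad \eta=\frac A{k_0},\quad\beta_k=\frac Ak,\quad\lambda_k=\frac{k_0}k,\quad M_k=\frac{136}{\lambda_{k+1}\sqrt\theta}.
\end{equation}

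\begin{algorithm}[ht]
\caption{Stochastic path following}\label{alg:path}
\textbf{Input} parameters \eqref{eq:params}. Set $x^{k_0-1}=z^{k_0}=0$\;
\lIf{$k_0>K$}{\Return $\bar x=0$}
\For{$k=k_0,\dots,K$}{
$x^k=(1-\beta_k)x^{k-1}+\beta_kz^k$\;
$g^k=f'(x^k,\xi^k)\,\mathbb I\{\|f'(x^k,\xi^k)\|\le M_k\}$\;
$z^{k+1}=\Pi_1\big(z^k-\eta g^k-\beta_k\phi'(z^k)\big)$\;
}
\Return $\bar x=x^K$\;
\end{algorithm}

Write $U_k=V_{\lambda_k}(x^{k-1},z^k)$. Since $\lambda_{k_0}=1$, we have $U_{k_0}=0$. The potential obeys the following recursion along every sample path.

\begin{lem}\label{lem:descent}
Suppose \ref{A1} to \ref{A3} hold and $k_0\le k\le K$. Then
\[
U_{k+1}\le\Big(1-\frac{\beta_k}2\Big)U_k+\Big(1+\frac{\beta_k}2\Big)X_k+\frac{\beta_k\theta}{16},
\]
where $X_k=\eta\langle f'(x^k)-g^k,z^k-v_{\lambda_k}\rangle+\eta^2(\|g^k\|^2+4)$. If $U_k\le\theta/2$, then $\|x^k\|\le\|\xs\|+\theta$.
\end{lem}

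A small potential places the next query where the noise is controlled, and controlled noise keeps the potential small. A stopping argument turns this into a bound for the whole trajectory.

\begin{lem}\label{lem:tail}
Suppose \ref{A1} to \ref{A3} hold and $k_0\le K$. Then
\[
\Prob\Big\{\max_{k_0\le k\le K+1}U_k>\frac\theta2\Big\}\le3Ae^{-\Lambda}.
\]
The probability is zero if the oracle is exact on $\B(\|\xs\|+\theta)$.
\end{lem}

\begin{thm}\label{thm:path}
Suppose \ref{A1} to \ref{A3} hold with $\theta\in(0,1]$. Given $\delta\in(0,1)$, take $\Lambda=\log\frac{60}{\delta\sqrt\theta}$. With probability at least $1-\delta$, all queries of \textbf{Algorithm \ref{alg:path}} lie in $\B(\|\xs\|+\theta D)$ and
\[
f(\bar x)-\fs\le600\,\theta^{-3/4}\,GD\sqrt{\Lambda/K}.
\]
If the oracle is exact on that ball, both conclusions hold with probability one for $\Lambda=1$.
\end{thm}

\section{Minimax complexity}\label{sec:minimax}

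In this section $0<\eps\le GD/1200$, and $c,C$ denote positive universal constants.

\begin{thm}\label{thm:minimax}
For all $\theta\in[0,1]$ and $\sigma\in[0,\infty]$,
\[
c\,\frac{D^2}{\eps^2}\min\Big\{G^2+\sigma^2,\ \frac{G^2}{\theta^{3/2}}\Big\}\le K^\star(\theta,\sigma)\le C\,\frac{D^2}{\eps^2}\min\Big\{G^2+\sigma^2,\ \frac{G^2}{\theta^{3/2}}\log\frac2\theta\Big\},
\]
where the terms containing $\theta$ are infinite at $\theta=0$.
\end{thm}

Up to the logarithm, reference Lipschitz continuity therefore lowers the complexity precisely when $\sigma$ is of smaller order than $G\theta^{-3/4}$ and $\theta$ is small.

The analyses in \cite{gao,dog} first confine the iterates and then use the Lipschitz constant on the confining ball. The next result gives the cost of tight confinement, even when there is no growth and no noise.

\begin{thm}\label{thm:stable}
Let $\theta\in(0,1]$. Consider globally $G$-Lipschitz functions satisfying \ref{A2}, in arbitrary dimension, with an exact oracle for values and subgradients. Require that, with probability at least $1/2$, all queries lie in $\B(\|\xs\|+\theta D)$ and the output is $\eps$-optimal. The least budget that achieves this is $\Theta(\theta^{-3/2}G^2D^2/\eps^2)$, for both randomized and deterministic algorithms.
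\end{thm}

\begin{rem}
It matters here that $\fs$ is unknown. If it is known, one can proceed in the manner of Haugazeau \cite{haugazeau}. Let $x^{k+1}$ be the least-norm point at which all linearizations seen so far are at most $\fs$. Then $\|\xs\|^2\ge\|x^{k+1}\|^2\ge\|x^k\|^2+(f(x^k)-\fs)^2/G^2$. Thus $\Ocal(G^2D^2/\eps^2)$ queries suffice with no slack.
\end{rem}

Finally, exponential growth already makes the price polynomial in the growth rate.

\begin{cor}\label{cor:exp}
Let $\kappa D\ge3$. Consider instances of \ref{A1} and \ref{A2} with $\E[\Lip(x,\xi)^2]\le G^2e^{2\kappa(\|x\|-\|\xs\|)_+}$. For algorithms that know $G,D,\kappa$, the dimension-free complexity of finding an $\eps$-optimal point with probability $1/2$ lies between
\[
c\Big(\frac{\kappa D}{\log(\kappa D)}\Big)^{3/2}\frac{G^2D^2}{\eps^2}\qquad\text{and}\qquad C(\kappa D)^{3/2}\log(\kappa D)\,\frac{G^2D^2}{\eps^2}.
\]
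\end{cor}

\section{Conclusions}

For convex objectives with given bounds $G$ and $D$, the growth function can be evaluated at $\|\xs\|$ if it is known or if the oracle is reference Lipschitz continuous. For a general unbiased oracle, the radius $\|\xs\|+\theta D$ costs a factor $\theta^{-3/2}$ in dimension-free complexity, up to $\log(2/\theta)$. We do not know whether this logarithm is necessary when the oracle is noisy inside the ball. Our results also leave open the price for individually convex losses, and the best radius for nonconvex objectives, where \cite{gao} uses level sets of the Moreau envelope.

\newpage
\appendix
\section*{Appendix}

\paragraph{Structure of the appendix}
\textbf{Sections \ref{app:ref}} to \textbf{\ref{app:minimax}} contain the proofs for \textbf{Sections \ref{sec:ref}} to \textbf{\ref{sec:minimax}}, in that order. Throughout, $G=D=1$.

\section{Proof of results in Section \ref{sec:ref}}\label{app:ref}

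\subsection{Proof of Lemma \ref{lem:radius}}

Condition on the history before an epoch that starts with $R\le\|\xs\|$. All queries of the epoch lie in $\B(\|\xs\|)$. Given the preceding steps, each $L_k$ has mean at most $1\le\alpha$ by \ref{A3}, and variance at most $\sigma^2/2\le\alpha^2/2$ by \ref{A4}. Subtracting the conditional means gives martingale differences, whose average over the epoch has variance at most $\alpha^2/(2m)$. A reduction requires this average to exceed $\alpha$. By Chebyshev's inequality, this has probability at most $1/(2m)$. There are at most $2m$ epochs, so $\E Z\le1$.

The radius starts at $1\ge\|\xs\|$ and decreases in steps of $1/m$. Hence $\|\xs\|-R\le(1+Z)/m$ at all times. The point $v=\Pi_R(\xs)$ lies in $\B(\|\xs\|)$, so $\|f'(v)\|\le1$ and
\[
f(v)-\fs\le\langle f'(v),v-\xs\rangle\le(\|\xs\|-R)_+\le(1+Z)/m. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:ref}}

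Sums run over the steps at which queries are made, with $\gamma_k=m\max\{L_k,\alpha\}$. Whether step $k$ is among them is determined by the earlier steps. All iterates lie in $\B(1)$, so all expectations below are finite.

Let $r_k$ be the radius at the start of step $k$, and let $v^k=\Pi_{r_k}(\xs)$. If the radius reaches zero at step $k$, put $r_{k+1}=0$ and $x^{k+1}=0$. The radii are nonincreasing, so $v^{k+1}=\Pi_{r_{k+1}}(v^k)$. Nonexpansiveness of the projection gives
\[
\|x^{k+1}-v^{k+1}\|^2\le\|x^k-v^k\|^2-2\gamma_k^{-1}\langle g^k,x^k-v^k\rangle+\gamma_k^{-2}\|g^k\|^2 .
\]
Given the earlier steps and $\tilde\xi^k$, the inner product has mean at least $f(x^k)-f(v^k)$. Moreover,
\[
\frac{\|g^k\|}{\max\{L_k,\alpha\}}\le1+\frac{\big|\|g^k\|-L_k\big|}{\alpha}.
\]
Given the earlier steps, the right side has second moment at most $(1+\sigma/\alpha)^2\le4$ by \ref{A4}. Telescoping yields
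\[
\E\sum_k\gamma_k^{-1}\big(f(x^k)-f(v^k)\big)\le\frac12+\frac12\cdot2m^2\cdot\frac4{m^2}=\frac92 .
\]
Let $S=\sum_k\gamma_k^{-1}(f(x^k)-\fs)\ge0$. Since $\sum_k\gamma_k^{-1}\le2m$, \textbf{Lemma \ref{lem:radius}} gives $\E S\le\frac92+2\,\E[1+Z]\le\frac{17}2$.

If the radius reaches zero, then $\bar x=\Pi_0(\xs)$ and $f(\bar x)-\fs\le(1+Z)/m$. Otherwise at least $m$ epochs end without a reduction. In each of them $\sum\gamma_k\le m\sum(L_k+\alpha)\le3\alpha m^2$, so $\sum\gamma_k^{-1}\ge1/(3\alpha)$ by the Cauchy--Schwarz inequality. Convexity then gives $f(\bar x)-\fs\le3\alpha S/m$. Combining the two cases,
\[
\E[f(\bar x)]-\fs\le\frac{3\alpha\,\E S+\E[1+Z]}m\le\frac{28\alpha}m=\frac{56(1+\sigma)}{\sqrt K}. \tag*{$\square$}
\]

\section{Proof of results in Section \ref{sec:lower}}\label{app:lower}

Since $1/(1296a^2\theta)\ge10^6$, the definitions give
\begin{equation}\label{eq:JN}
J>\frac1{12\sqrt\theta},\qquad N\ge\frac1{1600\,a^2\theta},\qquad \frac b{\sqrt N}\le20a\sqrt\theta\le\frac a{100}.
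\end{equation}

\subsection{Proof of Lemma \ref{lem:geometry}}

(a) The function $h$ is convex and nondecreasing, and it vanishes on $(-\infty,0]$. Hence $w_j$ is convex and differentiable, with $\|\nabla w_j\|\le4a$. Thus $f_j$ is convex, $f_j'(x)\in\partial f_j(x)$, and the Lipschitz constant of $f_j$ is at most $2a+b+4a\le1$.

Define $z=(u,y)$ by $u=R_j$, $y_{j,i}=-36a\theta\,s_{j,i}$ for all $i$, and $y_{l,i}=0$ for $l\ne j$. Then
\[
\|z\|^2=R_j^2+1296a^2\theta^2N\le R_j^2+\theta .
\]
As $R_j\ge1/4$, we get $\|z\|\le R_j+2\theta$, and so $w_j(z)=0$. At $z$, the terms of \eqref{eq:F} with $l=j$ equal $q(R_j)-18a\theta=\mu_j$. The terms with $l\ne j$ equal
\[
\ell_l(R_j)=q(R_j)-\frac a2(R_l-R_j)^2\le q(R_j)-18a\theta=\mu_j .
\]
Therefore $f_j(z)=\mu_j=\min f_j$ and $\|\xs\|\le\|z\|$.

(b) Let $r=\|x\|$. Since $\ell_j$ is decreasing, $\ell_j(u)\ge\ell_j(r)$. If $r\le R_j$, then $\ell_j(r)\ge q(R_j)+a(R_j-r)$, and the claim follows. If $r>R_j$, we use $h(t)\ge4a(t-\theta/2)$ to obtain
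\[
\ell_j(r)+w_j(x)\ge q(R_j)-2a(r-R_j)+4a\big(r-R_j-\tfrac72\theta\big)=\mu_j+4a\theta+2a(r-R_j).
\]

(c) Some index $i$ has $|y_{j,i}|\le\|x\|/\sqrt N$. By \eqref{eq:JN}, $F(x)\ge\ell_j(u)-a\|x\|/100$. Write $d(x)=\big|\|x\|-R_j\big|$, so that $\|x\|\le d(x)+1$. Part (b) and $a=100\eps$ give
\begin{equation}\label{eq:separation}
f_j(x)-\mu_j\ge\eps\,(99\,d(x)-1)\qquad\text{for all }x.
\end{equation}
If $x$ is $\eps$-optimal, then $d(x)\le2/99$. If $x$ is $\eps$-stationary, then $\|x-\hat x\|\le1/100$, and $\partial f_j(\hat x)$ contains a vector of norm at most $\eps$. Hence
\[
f_j(\hat x)-\mu_j\le\eps\|\hat x-\xs\|\le\eps\,(d(\hat x)+2).
\]
By \eqref{eq:separation}, $d(\hat x)\le3/98$. Thus $d(x)\le3/98+1/100\le1/20$. \qed

\subsection{Proof of Lemma \ref{lem:signs}}

Fix the random seed of the algorithm. We answer a query $x$ by scanning the pairs $(l,i)$ in the order of their keys and reading their signs. The scan stops at the first pair with $s_{l,i}y_{l,i}\ge0$, or at the end of the list.

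If the scan stops at such a pair, the corresponding term of \eqref{eq:F} equals its key. That term is then at least every later key, and hence at least every later term. In all cases $F(x)$ and $F'(x)$ are determined by $x$ and the scanned signs. It follows that, given all signs read so far, the unread signs remain independent and uniform. Each newly read sign stops the current scan with conditional probability at least $1/2$. The expected number of distinct signs read during the run is therefore at most $2K$.

If a scan does not reach some pair $(j,i)$, then $F(x)$ is at least the key of that pair, so $F(x)\ge\ell_j(u)$. Thus all $N$ signs $s_{j,1},\dots,s_{j,N}$ have been read whenever $j$ is exposed. The claim follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{The instances are admissible.} Since $\E[\xi/p-1]=0$, the oracle \eqref{eq:oracle} satisfies \ref{A1} with $f=f_j$. \textbf{Lemma \ref{lem:geometry}}(a) gives \ref{A2}, the Lipschitz bound, and exactness on $\B(\|\xs\|+\theta)$. The gradient of $w_j$ is Lipschitz, because $h'$ is bounded and Lipschitz and $w_j$ vanishes on $\B(1/4)$. Each $f(\cdot,\xi)$ is thus the sum of a convex function and a smooth function. It is weakly convex, and $f'(x,\xi)$ is a subgradient of it.

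As $\E(\xi/p-1)^2\le1/p$, the second moment of $f'(x,\xi)$ is at most $\G(\|x\|)^2$ for
\[
\G(r)=\sqrt{1+h'(r-R_j-3\theta)^2/p}.
\]
This is a growth function with $\G(\|\xs\|+\theta)=1$, which proves \ref{A3}. The bound on $K$ gives
\[
\G(r)^2\le1+160a^2K\le1+1.6\cdot10^{-4}\,\theta^{-3/2}\le\theta^{-3/2}.
\]
The two possible values of $\Lip(x,\xi)$ differ by at most $4a/p$. Hence \ref{A4} follows from
\[
\E|\Lip(x,\xi)-\Lip(x,\xi')|^2\le2p\,(4a/p)^2=320a^2K\le\sigma^2 .
\]

\emph{Coupling.} Draw $s$ and $j$ uniformly and independently. Run the algorithm twice with the same seed. The \emph{true run} uses the oracle \eqref{eq:oracle}. The \emph{decoy run} uses $x\mapsto(F(x),F'(x))$ and has output $\tilde x$. The decoy run is independent of $j$. Consider three events.
\begin{itemize}[itemsep=2pt]
\item $\mathcal E_1$: one of $\xi^1,\dots,\xi^K$ equals $1$. Its probability is at most $Kp=0.1$.
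\item $\mathcal E_2$: the decoy run exposes $j$. By \textbf{Lemma \ref{lem:signs}} and \eqref{eq:JN}, its probability is at most
\[
\frac{2K}{JN}\le38400\,a^2\theta^{3/2}K\le0.04 .
\]
\item $\mathcal E_3$: $\big|\|\tilde x\|-R_j\big|\le1/20$. An interval of length $1/10$ contains at most $1/(60\sqrt\theta)+1$ of the radii. The probability is therefore at most $1/5+12\sqrt\theta\le0.21$.
\end{itemize}
Suppose none of these events occurs. At every query $x$ of the decoy run, $F(x)\ge\ell_j(u)$. \textbf{Lemma \ref{lem:geometry}}(b) then gives $F(x)+w_j(x)>\mu_j$, so that
\[
f(x,0)=F(x)\qquad\text{and}\qquad f'(x,0)=F'(x).
\]
By induction on the queries, the two runs coincide. The true output is $\tilde x$, which is neither $\eps$-optimal nor $\eps$-stationary by \textbf{Lemma \ref{lem:geometry}}(c).

The algorithm thus fails with probability at least $0.65$ on average over $(s,j)$. It fails with at least this probability for some fixed $(s,j)$. The dimension is $1+JN=\Ocal(\theta^{-3/2}\eps^{-2})$. \qed

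\section{Proof of results in Section \ref{sec:path}}\label{app:path}

The functions $\phi$ and $H_\lambda$ are $1$-strongly convex. On $\B(1)$, the function $\phi$ is $2$-Lipschitz and $\|\phi'\|\le2$. If $k_0\le K$, then \eqref{eq:params} gives $k_0^2\ge4352Ak_0/\theta$. Therefore, for $k\ge k_0$,
\begin{equation}\label{eq:small}
k\ge A\ge20,\qquad\beta_k=\eta\lambda_k\le\eta\le\theta/4352 .
\end{equation}
In particular, all $x^k$ and $z^k$ lie in $\B(1)$.

\subsection{Proof of Lemma \ref{lem:path}}

(a) From $H_\lambda(v_\lambda)\le H_\lambda(\xs)$ and $f(v_\lambda)\ge\fs$ we get $\phi(v_\lambda)\le\phi(\xs)$, so $\|v_\lambda\|\le\|\xs\|$. Since $\|f'(0)\|\le1$ and $\partial\phi(0)=\B(1)$, we have $0\in\partial H_1(0)$.

(b) We have
\[
V_\lambda(x,z)\ge H_\lambda(x)-H_\lambda(\xs)=\frac{f(x)-\fs}\lambda+\phi(x)-\phi(\xs).
\]
If $\|x\|\ge\|\xs\|$, then $\phi(x)-\phi(\xs)\ge\|x\|-\|\xs\|$, which proves the first claim. The second follows from $\phi(x)-\phi(\xs)\ge-3/2$.

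(c) Write $H,v$ for the objects at $\lambda$, and $\tilde H,\tilde v$ for those at $\lambda/(1+\nu)$. Then $\tilde H=(1+\nu)H-\nu\phi$. Strong convexity of both functions gives
\[
\tfrac12\|v-\tilde v\|^2\le\tilde H(v)-\tilde H(\tilde v)=(1+\nu)\big(H(v)-H(\tilde v)\big)+\nu\big(\phi(\tilde v)-\phi(v)\big)\le-\tfrac12\|v-\tilde v\|^2+2\nu\|v-\tilde v\|.
\]
Hence $\|v-\tilde v\|\le2\nu$. Let $P=H(x)-H(v)$ and $Q=\frac12\|z-v\|^2$. Then $\|x-v\|\le\sqrt{2P}$, and
\begin{align*}
\tilde H(x)-\tilde H(\tilde v)&=(1+\nu)\big(H(x)-H(\tilde v)\big)+\nu\big(\phi(\tilde v)-\phi(x)\big)\le(1+\nu)P+2\nu\big(\sqrt{2P}+2\nu\big),\\
\tfrac12\|z-\tilde v\|^2&\le\tfrac12\big(\sqrt{2Q}+2\nu\big)^2=Q+2\nu\sqrt{2Q}+2\nu^2 .
\end{align*}
Add these inequalities and use $\sqrt{2P}+\sqrt{2Q}\le2\sqrt{P+Q}$. \qed

\subsection{Proof of Lemma \ref{lem:descent}}

Write $\beta=\beta_k$, $\lambda=\lambda_k$, $v=v_\lambda$ and $d=z^k-v$. Note that $x^k-(1-\beta)x^{k-1}-\beta v=\beta d$. Apply the subgradient inequality at $x^k$ to the points $x^{k-1}$ and $v$, with weights $1-\beta$ and $\beta$. Dividing by $\lambda$ gives
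\[
\frac{f(x^k)-f(v)}\lambda\le(1-\beta)\frac{f(x^{k-1})-f(v)}\lambda+\eta\langle f'(x^k),d\rangle .
\]
Convexity of $\phi$, followed by strong convexity at $z^k$, gives
\[
\phi(x^k)-\phi(v)\le(1-\beta)\big(\phi(x^{k-1})-\phi(v)\big)+\beta\langle\phi'(z^k),d\rangle-\frac\beta2\|d\|^2 .
\]
Since $v\in\B(1)$ and $\|\beta\phi'(z^k)\|\le2\eta$, the projection step gives
\[
\tfrac12\|z^{k+1}-v\|^2\le\tfrac12\|d\|^2-\langle\eta g^k+\beta\phi'(z^k),d\rangle+\eta^2(\|g^k\|^2+4).
\]
Adding the three inequalities, we obtain
\begin{equation}\label{eq:fixed}
W:=V_\lambda(x^k,z^{k+1})\le(1-\beta)U_k+X_k .
\end{equation}
Next, $\lambda_{k+1}=\lambda/(1+\nu)$ with $\nu=1/k=\beta/A\le1/A$. We apply \textbf{Lemma \ref{lem:path}}(c) together with $4\sqrt W\le AW/4+16/A$ and $1+A/4\le A/2$:
\[
U_{k+1}\le\Big(1+\nu+\frac{A\nu}4\Big)W+\frac{16\nu}A+6\nu^2\le\Big(1+\frac\beta2\Big)W+\frac{22\beta}{A^2}\le\Big(1+\frac\beta2\Big)W+\frac{\beta\theta}{16}.
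\]
The recursion follows from \eqref{eq:fixed}, because $U_k\ge0$ and $(1+\beta/2)(1-\beta)\le1-\beta/2$.

If $U_k\le\theta/2$, then \textbf{Lemma \ref{lem:path}}(b) and \eqref{eq:small} give $\|x^k\|\le\|x^{k-1}\|+\beta\le\|\xs\|+\theta$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

For $k_0\le k\le K+1$, define
\begin{equation}\label{eq:t}
t_k=\frac{\beta_k}{544\eta^2}=\frac{k_0^2}{544Ak}\ge\frac{8\Lambda}\theta\cdot\frac{K+1}k,\qquad Y_k=t_k\Big(U_k-\frac\theta2\Big).
\end{equation}
Let $\E_k$ denote expectation given the samples drawn before step $k$.

\emph{One step.} Suppose $U_k\le\theta/2$. Write $t=t_{k+1}$ and $d=z^k-v_{\lambda_k}$. Then $\|d\|\le\sqrt\theta$ and $t\theta\ge8$. By \textbf{Lemma \ref{lem:descent}} and \ref{A3}, $\E_k\|f'(x^k,\xi^k)\|^2\le1$. Hence
\[
\E_k\|g^k\|^2\le1,\qquad\|f'(x^k)-\E_kg^k\|\le\frac{\E_k\|f'(x^k,\xi^k)\|^2}{M_k}\le\frac1{M_k}.
\]
The threshold in \eqref{eq:params} equals $M_k=1/(4t\eta\sqrt\theta)$. Therefore
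\[
\E_kX_k\le\frac{\eta\sqrt\theta}{M_k}+5\eta^2=4t\theta\eta^2+5\eta^2\le9t\theta\eta^2 .
\]
The part of $X_k$ that depends on $\xi^k$ is $\zeta=-\eta\langle g^k,d\rangle+\eta^2\|g^k\|^2$. As $\eta M_k\le\sqrt\theta$, we have
\[
|\zeta|\le2\eta\sqrt\theta\,\|g^k\|\le\frac1{2t},\qquad\E_k\zeta^2\le4\eta^2\theta .
\]
Let $\hat t=(1+\beta_k/2)\,t\le2t$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\log\E_ke^{\hat tX_k}\le\hat t\,\E_kX_k+\hat t^{\,2}\,\E_k\zeta^2\le34t^2\theta\eta^2=\frac{t\beta_{k+1}\theta}{16}\le\frac{t\beta_k\theta}{16}.
\]
Define $\alpha_k$ by $1-\alpha_k=\frac k{k+1}(1-\beta_k/2)$. Then $0<\alpha_k\le1/k+\beta_k/2\le\beta_k$. \textbf{Lemma \ref{lem:descent}} can be written as
\[
Y_{k+1}\le(1-\alpha_k)Y_k-\tfrac3{16}t\beta_k\theta+\hat tX_k .
\]
Combining the last two displays and using convexity of the exponential,
\begin{equation}\label{eq:super}
\E_ke^{Y_{k+1}}\le\exp\Big((1-\alpha_k)Y_k-\alpha_k\frac{t\theta}8\Big)\le e^{Y_k}+\beta_ke^{-t_{k+1}\theta/8}.
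\end{equation}

\emph{Stopping.} Let $T$ be the first index with $U_T>\theta/2$, or $T=K+1$ if there is none. Inequality \eqref{eq:super} holds on $\{k<T\}$. If the potential exceeds $\theta/2$, then $e^{Y_T}>1$. The probability in the lemma is therefore at most
\[
\E e^{Y_T}\le e^{-t_{k_0}\theta/2}+\sum_{k=k_0}^K\beta_ke^{-t_{k+1}\theta/8}\le e^{-\Lambda}+\sum_{k=k_0}^K\frac Ak\cdot\frac{k+1}{K+1}\,e^{-\Lambda}\le3Ae^{-\Lambda}.
\]
The second inequality uses \eqref{eq:t} and the bound $e^{-\Lambda y}\le e^{-\Lambda}/y$ for $y,\Lambda\ge1$.

\emph{Exact oracle.} If $U_k\le\theta/2$, then $\|f'(x^k)\|\le1\le M_k$, so $g^k=f'(x^k)$. By \eqref{eq:t}, $X_k\le5\eta^2\le5\beta_k\theta/4352$. \textbf{Lemma \ref{lem:descent}} gives
\[
U_{k+1}\le\frac\theta2+\beta_k\theta\Big(-\frac14+\frac{10}{4352}+\frac1{16}\Big)\le\frac\theta2,
\]
and the claim follows by induction. \qed

\subsection{Proof of Theorem \ref{thm:path}}

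If $k_0>K$, no query is made and $f(0)-\fs\le\|f'(0)\|\,\|\xs\|\le1\le k_0/(K+1)$.

Otherwise, since $3Ae^{-\Lambda}=\delta$, \textbf{Lemma \ref{lem:tail}} shows that all $U_k$ are at most $\theta/2$ with probability at least $1-\delta$. For an exact oracle and $\Lambda=1$, this holds with probability one. On this event all queries lie in $\B(\|\xs\|+\theta)$ by \textbf{Lemma \ref{lem:descent}}. Applying \textbf{Lemma \ref{lem:path}}(b) to $U_{K+1}$ gives $f(x^K)-\fs\le2\lambda_{K+1}$.

In both cases the error is at most $2k_0/(K+1)$. Finally, $k_0\le300\,\theta^{-3/4}\sqrt{\Lambda(K+1)}$ by \eqref{eq:params}. \qed

\section{Proof of results in Section \ref{sec:minimax}}\label{app:minimax}

\subsection{Auxiliary lemma}

We need the classical lower bound for Lipschitz functions \cite{ny,bgp}, and include its short proof.

\begin{lem}\label{lem:classical}
Let $\eps\le1/1200$. Suppose an algorithm with an exact oracle and at most $K$ queries finds an $\eps$-optimal point with probability at least $1/2$ on every $1$-Lipschitz function satisfying \ref{A2}. Then $K\ge1/(20\eps^2)$.
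\end{lem}

\begin{proof}
Take $J=1$, $\ell_1=0$, $b=1$ and $N=\lfloor1/(4\eps^2)\rfloor$ in \eqref{eq:F}, with uniform signs. Let $f=\max\{F,-2\eps\}$. Its minimum $-2\eps$ is attained at $(0,-2\eps s)\in\B(1)$. Run the algorithm on $F$ and count its output as one more query. Unless the single index is exposed, $F\ge0$ at all queries. In that case the run on $f$ is identical and its output has error at least $2\eps$. By \textbf{Lemma \ref{lem:signs}}, $2(K+1)/N\ge1/2$. Hence $K\ge N/4-1\ge1/(20\eps^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound follows from \textbf{Theorem \ref{thm:ref}} with Markov's inequality, and from \textbf{Theorem \ref{thm:path}} with $\delta=1/2$.

The instances in \textbf{Lemma \ref{lem:classical}} satisfy \ref{A1} to \ref{A4} for all $\theta$ and $\sigma$. Thus $K^\star\ge1/(20\eps^2)\ge1$, which proves the lower bound when $\theta>10^{-7}$ or $\sigma=0$. For $0<\theta\le10^{-7}$, \textbf{Theorem \ref{thm:lower}} also gives
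\[
K^\star\ge10^{-10}\eps^{-2}\min\{\sigma^2,\theta^{-3/2}\}.
\]
Averaging the two bounds proves the claim, since $1+\min\{\sigma^2,\theta^{-3/2}\}\ge\min\{1+\sigma^2,\theta^{-3/2}\}$.

An instance of \ref{A3} with positive slack is also an instance with zero slack. Hence $K^\star(0,\sigma)\ge K^\star(\theta,\sigma)$ for all $\theta>0$. Letting $\theta\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:stable}}

The upper bound is the exact case of \textbf{Theorem \ref{thm:path}}, in which the algorithm is deterministic. For $\theta>10^{-7}$, the lower bound is \textbf{Lemma \ref{lem:classical}}.

Let $\theta\le10^{-7}$ and $K\le10^{-10}\theta^{-3/2}\eps^{-2}$. Use the coupling in the proof of \textbf{Theorem \ref{thm:lower}}, but give the true run the exact oracle $(f_j,f_j')$. Suppose neither $\mathcal E_2$ nor $\mathcal E_3$ occurs, which has probability at least $0.75$. At a decoy query in $\B(\|\xs\|+\theta)$, both $w_j$ and $\nabla w_j$ vanish, and $F>\mu_j$ by \textbf{Lemma \ref{lem:geometry}}(b). The two oracles therefore agree there. It follows that the true run either makes a query outside this ball, or coincides with the decoy run. In the second case its output is not $\eps$-optimal. The success probability is thus at most $0.25$ for some $(s,j)$. \qed

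\subsection{Proof of Corollary \ref{cor:exp}}

Every instance in the corollary satisfies \ref{A3} with $\theta=1/\kappa$ and with $G$ replaced by $e$. The upper bound follows from \textbf{Theorem \ref{thm:path}}.

For the lower bound, take $\theta=(\log\kappa)/\kappa$. If $\theta>10^{-7}$, use \textbf{Lemma \ref{lem:classical}}. Otherwise use \textbf{Theorem \ref{thm:lower}} with $\sigma=\infty$. Its growth function is at most $1$ for $r\le\|\xs\|+\theta$. For larger $r$, it is at most
\[
\theta^{-3/4}\le\kappa=e^{\kappa\theta}\le e^{\kappa(r-\|\xs\|)}.
\]
The hard instances therefore belong to the class in the corollary. \qed

\end{document}
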